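# The Limit of Scaled Regret for Diversified Re-ranking with Shared Unknown Termination Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract—** The diversified re-ranker RAPID comes with an $\tilde O(\sqrt n)$ bound on $\gamma$-scaled regret in a dependent click model, for a factor $\gamma\le 1-1/e$. Only the order of the termination probabilities is assumed known. We determine how far $\gamma$ can be raised when all requests share these probabilities and computation is unrestricted. For lists of length $K\ge2$, let
$$\gamma_K=\frac{(2K-1)^2}{K(4K-3)}.$$
For every $\gamma>\gamma_K$, a topic-coverage instance forces linear regret on every policy, even one that knows all attraction probabilities. Conversely, one policy attains $\tilde O(\sqrt n)$ regret at $\gamma_K$ itself. It needs attraction probabilities that are linear in an unknown parameter, are marginal gains of a monotone submodular function, stay bounded away from one, and meet a probing condition. Under the same assumptions, revealing the last termination probability makes the optimum learnable, but slowly. For $K\ge4$ and $0.91\le\gamma\le1$, the minimax regret is then $\tilde\Theta(\min\{n^{2/3},\sqrt{n/(1-\gamma)}\})$.

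## I. INTRODUCTION

A re-ranker chooses the list that a user finally sees. When users value diversity, an item attracts them partly through the topics that it adds to the items above it. Liu et al. [1] proposed RAPID to learn such preferences. They analyzed a linear version under the dependent click model (DCM) [2], in which a user may click several items before leaving satisfied.

Their guarantee compares the learner with a fraction $\gamma\le1-1/e$ of the optimal utility. This fraction comes from greedy list construction. One might therefore expect that an exact optimizer would give the same $\tilde O(\sqrt n)$ regret with $\gamma=1$.

In fact, there is a second obstacle. Following [3], the analysis assumes that only the *order* of the termination probabilities is known. Without diversity, that suffices, because the best list sorts items by attraction. With diversity, the best opening of a list depends on how much the later positions matter. The *values* of the termination probabilities are then needed, and clicks reveal them only in part.

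For example, let two items cover complementary halves of a user's interests. Let a third item cover two thirds of each half. The third item is the best opening if only position 1 can satisfy the user. The two halves are better if positions 1 and 2 have the same small termination probability. In a list of length two, these users produce identically distributed clicks.

We make three contributions.

- **A limit on the factor.** Every policy has linear $\gamma$-scaled regret when $\gamma>\gamma_K$ (Theorem 4.1).
- **A matching policy.** Under assumptions (A1)–(A3) of Section III-A, a policy with unrestricted computation has $\tilde O(\sqrt n)$ regret at $\gamma=\gamma_K$ (Theorem 5.1). For the list lengths evaluated in [1], $\gamma_5=81/85$ and $\gamma_{10}=361/370$.
- **A limit on the rate.** Suppose that the last termination probability is revealed and $K\ge4$. Under the same assumptions, the minimax unscaled regret is $\tilde\Theta(n^{2/3})$. We also determine the transition from $\sqrt n$ to $n^{2/3}$ as $\gamma$ approaches one (Theorems 4.2 and 5.1).

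The model of [1] allows termination probabilities to vary between requests. Our lower bounds apply to it directly. Our upper bounds need one shared vector.

## II. RELATED WORK

### A. Online Ranking with Multiple Clicks

Katariya et al. [3] introduced DCM bandits. They observed that satisfaction is hidden, and that termination probabilities need not be learned when their order is known. Liu, Li and Zhang [4] studied a contextual version. In both works, an item's attraction does not depend on the rest of the list. Theorem 4.1 shows that the order stops being sufficient once it does.

### B. Diversity-aware Ranking

Linear submodular bandits [5] were extended to cascade feedback in [6], [7] and to multiple clicks in [1]. The factors guaranteed in these works are at most $1-1/e$. Ann et al. [8] treat diversity under a multinomial logit model.

Offline, Bienkowski et al. [9] seek one ordering that is good at every prefix length. They place the best deterministic factor between $1/1.373$ and $4/5$. Our hard instance adapts their row-and-column construction. Our threshold is higher because the learner may randomize and can estimate all but one termination probability.

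### C. Partial Monitoring

Rustichini [10] studied attainable benchmarks when different environments give identical feedback. The $n^{2/3}$ rate for costly information is classical [11], [12], and Theorem 4.2 uses the standard two-environment argument. That rate also arises with top-$k$ feedback [13] and with bandit feedback on an unknown submodular function [14]. Here it arises with a known submodular function and every click observed. To our knowledge, neither the threshold $\gamma_K$ nor these rates were known for the diversified DCM.

## III. PROPOSED METHOD

### A. Problem Formulation

There are $n\ge8$ requests, fixed in advance and revealed one at a time. Request $u$ has a finite set of at least $K\ge2$ candidates. It also has a feature map $\chi_u$ from sets of candidates to $\mathbb R^q$, with $\chi_u(\emptyset)=0$. We usually drop the index $u$.

A list $S$ consists of $K$ distinct candidates, and $S_{1:k}$ is the set of its first $k$ items. For a parameter $\omega$, define
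$$F^\omega(G)=\omega^\top\chi(G),\qquad \eta_k(S)=\chi(S_{1:k})-\chi(S_{1:k-1}),\qquad \phi^\omega_k(S)=\omega^\top\eta_k(S).$$
The true parameter $\omega_*$ lies in a known subset $\Omega$ of the unit ball. We omit the superscript when $\omega=\omega_*$. After rescaling, this covers the linear form of the click model in [1, Section IV-B1], where attraction is relevance plus a personalized weighting of the coverage gained over earlier items.

The user scans from the top and clicks an examined position $k$ with probability $\phi_k(S)$. After that click, she leaves satisfied with probability $\bar\epsilon_k$. In all other cases she continues. The learner observes only clicks. Put
$$\Phi(z,\epsilon)=1-\prod_{k=1}^K(1-\epsilon_kz_k),\qquad f(S)=\Phi(\phi(S),\bar\epsilon),\qquad f^*=\max_S f(S).$$
The function $\Phi$ is nondecreasing and 1-Lipschitz in each product $\epsilon_kz_k$. As in [1], the $\gamma$-scaled regret is
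$$\mathcal G_\gamma(n)=\mathbb E\sum_{u=1}^n\big(f_u^*-f_u(S_u)/\gamma\big).$$

We use three assumptions, with known constants $\phi_{\max}$ and $\kappa$.

- **(A1) Attraction.** For every request and every $\omega\in\Omega$, the function $F^\omega$ is monotone and submodular. Also, $\|\eta_k(S)\|_2\le1$ and $\phi^\omega_k(S)\le\phi_{\max}<1$. As in [3], we write $\alpha=(1-\phi_{\max})^{K-1}$.
- **(A2) Termination.** All requests share one vector $1\ge\bar\epsilon_1\ge\dots\ge\bar\epsilon_K\ge0$.
- **(A3) Probing.** Let $\sigma^\omega_k=\max_S\min\{\phi^\omega_k(S),\phi^\omega_{k+1}(S)\}$. For some $\kappa\in(0,1]$, we have $\sigma_k^\omega\ge\kappa\sigma_1^\omega$ for every request, every $\omega\in\Omega$ and every $k<K$.

Assumption (A3) holds with $\kappa=\nu$ if all attraction probabilities are at least $\nu>0$. It holds with $\kappa=1$ if there are $K-2$ *fillers*, meaning items that never change $\chi$, because fillers can move any opening pair down the list.

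In the **order-only setting**, the learner knows nothing about $\bar\epsilon$ beyond (A2). In the **anchored setting**, it also knows $\bar\epsilon_K$.

**Overview.** The policy is optimistic about attraction and pessimistic about termination. It randomizes between two lists to hedge against the unknown $\bar\epsilon_K$. When this hedge has utility to spare, the policy spends some on exploration. When it does not, one of the two lists is already informative.

### B. Confidence Sets

Choose a finite set $\Theta$ of admissible pairs $(\omega,\epsilon)$, each with $\epsilon_{K-1}>0$. We require every admissible pair to be within $1/(Kn^2)$ of a member, in Euclidean norm for $\omega$ and maximum norm for $\epsilon$. A standard net gives
$$\Lambda:=\log(n|\Theta|)=O\big((q+K)\log(nK)\big).$$

Let $\mathcal L_u(\theta)$ be the likelihood of the clicks before request $u$. As in optimistic maximum likelihood estimation [15], define
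$$\mathcal C_u=\Big\{\theta\in\Theta:\mathcal L_u(\theta)\ge e^{-\Lambda}\max_{\theta'\in\Theta}\mathcal L_u(\theta')\Big\}.$$
Call $\omega$ *plausible* if it occurs in $\mathcal C_u$. Let $\underline\epsilon$ be the coordinatewise minimum of the termination vectors in $\mathcal C_u$. It is nonincreasing.

An *optimistic pair* for $\epsilon$ maximizes $\Phi(\phi^\omega(S),\epsilon)$ over lists $S$ and plausible $\omega$. We always choose one whose attraction vector is nonincreasing, which Lemma 5.2 permits.

For $k<K$, the *probe* $Q_k$ is a list maximizing $\min\{\phi_k^\omega(S),\phi_{k+1}^\omega(S)\}$ over lists and plausible $\omega$.

### C. Re-ranking

The policy shows a uniformly random probe with probability $\xi$, a list $B$ with probability $(1-\xi)\pi$, and a list $A$ otherwise.

*1) Anchored setting:* Let $(B,\omega_B)$ be optimistic for $\underline\epsilon$, with attraction vector $b=\phi^{\omega_B}(B)$. Set $\pi=1$ and $\xi=\max\{1-\gamma,n^{-1/3}\}$.

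*2) Order-only setting:* Obtain $\epsilon^0$ and $\epsilon^1$ from $\underline\epsilon$ by setting its last entry to $0$ and to $\underline\epsilon_{K-1}$, respectively. Let $(A,\omega_A)$ be optimistic for $\epsilon^0$, with value $V_0$. Let $(B,\omega_B)$ be optimistic for $\epsilon^1$, with value $V_1$.

Replace the last item of $A$ by an item of largest marginal gain over $A_{1:K-1}$ under $\omega_B$. Define
$$b=\phi^{\omega_B}(B),\qquad a_k=\phi_k^{\omega_A}(A)\ \ (k<K),\qquad a_K=\frac1K\Big(\sum_{k\le K}b_k-\sum_{k<K}a_k\Big)_+,$$
$$h=V_1-\Phi(b,\epsilon^0),\qquad x=V_0-\Phi(b,\epsilon^0).$$
Optimality gives $0\le x\le h$.

Call the request *flat* if $0<V_1\le(K+1)h$. Set
$$(N,\xi)=\begin{cases}\big(\tfrac{K(4K-3)}{K-1},\ 0\big)&\text{if the request is flat},\\[2pt] \big(4K+\tfrac52,\ \tfrac1{60K^2}\big)&\text{otherwise},\end{cases}\qquad \pi=\min\Big\{1,\frac{V_0}{Nx}\Big\},$$
with $\pi=1$ if $x=0$. In both cases,
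$$(1-\xi)(1-1/N)\ge\gamma_K. \tag{1}$$
This is an equality in the flat case. Otherwise it follows from $\xi+1/N\le1/(4K+2)\le1-\gamma_K$.

## IV. HARD INSTANCES

This section answers two questions.

- **(RQ1)** Which factors are impossible when only the order is known?
- **(RQ2)** Does revealing $\bar\epsilon_K$ restore the $\sqrt n$ rate?

### A. Instance Description

The instance $\mathcal I_K$ has $m=K(2K-1)$ equally weighted topics, arranged in $2K-1$ rows and $K$ columns. Each of $K$ *column items* covers its own column. For $1\le i<K$, the $i$-th *row item* covers rows $2i-1$ and $2i$. The value $F(G)$ is the fraction of topics covered by $G$.

All requests are identical, and the learner knows $F$. Any number of fillers may be added. With enough fillers, the assumptions hold with $\chi=F$, $q=1$, $\phi_{\max}=2/3$ and $\kappa=1$. The example in Section I is $\mathcal I_2$.

### B. (RQ1) Limit on the Factor

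**Theorem 4.1:** Let $K\ge2$ and $\gamma_K<\gamma\le1$. For every policy in the order-only setting, possibly randomized, there is a termination vector for which the regret on $\mathcal I_K$ satisfies
$$\mathcal G_\gamma(n)\ge\tfrac13(1-\gamma_K/\gamma)^2\,n.$$

*Proof.* We first show that every list satisfies
$$F(S_{1:K-1})+F(S_{1:K})\le2-1/K. \tag{2}$$
Equivalently, the numbers of topics missed by the two prefixes sum to at least $2K-1$.

Suppose that $S_{1:K-1}$ contains $i$ row items. It then misses at least $(2K-1-2i)(i+1)$ topics. On $0\le i\le K-2$, this concave expression is at least $\min\{2K-1,3(K-1)\}=2K-1$. If $i=K-1$, the two prefixes miss $K$ topics and at least $K-1$ topics. This proves (2).

Let $\delta=1-\gamma_K/\gamma$. Consider the termination vectors $(\delta,\dots,\delta,0)$ and $(\delta,\dots,\delta,\delta)$. Clicks do not depend on the last entry, so the policy's lists have the same law under both.

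By (2), the two utilities of any list sum to at most $\delta(2-1/K)$. The row items together cover a fraction $(2K-2)/(2K-1)$, and the column items cover everything. Let $w=(4K-3)/(2K-1)$ be the sum of these fractions. Since $1-e^{-\delta t}\ge\delta t(1-\delta/2)$ for $t\in[0,1]$, the two optimal utilities sum to at least $\delta w(1-\delta/2)$.

Finally, $2-1/K=\gamma_Kw$. The two regrets therefore sum to at least
$$n\delta w\,(1-\delta/2-\gamma_K/\gamma)=n\delta^2w/2\ge\tfrac56n\delta^2 .$$
One of them is at least half of this. ∎

### C. (RQ2) Limit on the Rate

**Theorem 4.2:** There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$ and $0.91\le\gamma\le1$. Use $\mathcal I_2$ with $K-2$ fillers and lists of length $K$, and reveal that $\bar\epsilon_K=0$. For every policy:

(a) If $K\ge3$, some termination vector gives $\mathcal G_\gamma(n)\ge c\sqrt n$.

(b) If $K\ge4$, some termination vector gives $\mathcal G_\gamma(n)\ge c\min\{n^{2/3},\sqrt{n/(1-\gamma)}\}$.

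In part (b), the good lists exhaust the user's interests within three positions. No later click can then reveal whether she left satisfied.

*Proof.* Consider two termination vectors that differ only at position $j$, by an amount $t$. Suppose that their entries are at most $1/2$ and vanish after $j$. Their click laws differ only in the probability of a later click given a click at $j$. This probability is $p=(1-\epsilon_j)\rho$, where $\rho$ is the probability that some later item attracts the user.

Every non-filler covers at least half the topics, so $\rho\le1/2$. If $\rho=0$, the laws coincide. Otherwise, bounding KL divergence by $\chi^2$ divergence gives, for one request,
$$\mathrm{KL}\le\frac{t^2\rho^2}{p(1-p)}\le2t^2. \tag{3}$$

(a) Let $\delta=1/(100\sqrt n)$, and compare $(\delta,0,0,\dots)$ with $(\delta,\delta,0,\dots)$. By (3), the chain rule and Pinsker's inequality, the two histories are within total variation $0.01$.

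By (2) for $\mathcal I_2$, the two utilities of any list sum to at most $3\delta/2$. Each is at most $\delta$. The two optima sum to at least $5\delta/3-\delta^2/4$. Hence the regrets sum to at least
$$n\delta\Big(\frac53-\frac\delta4-\frac{1.51}{0.91}\Big)\ge0.004\,n\delta .$$

(b) If $1-\gamma>1/2000$, part (a) suffices. Otherwise set
$$\delta=\min\Big\{\frac1{100},\ \frac{(306(1-\gamma))^{-3/2}}{\sqrt n}\Big\},\qquad s=\Big(\frac{\delta}{4n}\Big)^{1/3},$$
with $\delta=1/100$ when $\gamma=1$. For $n\ge2.5\cdot10^6$, we have $n\delta^2\ge250$ and so $s\le\delta/10$.

Let $D=(1-2\delta)(1-\delta/3)$ and $e_0=\delta(1-5\delta)/D\in[0.95\delta,\delta]$. Compare the vectors
$$\epsilon^\pm=(3\delta,\ 2\delta,\ e_0\pm s,\ 0,\dots,0).$$
There are three types of lists.

- Type Y starts with both column items. Its attractions are $(\frac12,\frac12,0,\dots)$, and its utility is $f_Y=\frac52\delta-\frac32\delta^2\ge2.485\delta$.
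- Type X starts with the row item and then both column items. Its attractions are $(\frac23,\frac16,\frac16,0,\dots)$, and its utility is $f_Y\pm Ds/6$.
- Every other list has utility at most $2.35\delta$. Indeed, $\sum_k\epsilon_k^\pm\phi_k$ is at most $\frac73\delta$, $2.35\delta$ or $2\delta$ when the list starts with the row item, a column item or a filler, respectively.

Thus a list of the third type loses at least $\delta/8$, and every suboptimal list loses at least $s/8$. Types X and Y have the same click law under both vectors.

Let $R_\pm$ be the unscaled regrets, and let $Z$ count lists of the third type. If $\mathbb E_+Z>1/(16s^2)$, then $R_+\ge\delta/(128s^2)=ns/32$.

Otherwise, (3) bounds the divergence between the histories by $8s^2\mathbb E_+Z\le1/2$. Their total variation is then at most $1/2$. With $Z_X$ counting lists of type X,
$$R_++R_-\ge\frac s8\big(n-\mathbb E_+Z_X+\mathbb E_-Z_X\big)\ge\frac{ns}{16}.$$

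In either case, one vector has unscaled regret $R\ge ns/32\ge\delta^{1/3}n^{2/3}/51$. For that vector, $f^*\le3\delta$ and the choice of $\delta$ give
$$\gamma\mathcal G_\gamma(n)=R-(1-\gamma)nf^*\ge\delta^{1/3}n^{2/3}/102 .$$
Substituting $\delta$ proves (b). ∎

### D. Role of the Probing Condition

The upper bounds below fail if (A3) is simply dropped. Take $K\ge4$ items, including $i,j,l$. Give singletons value $0.4$, except that $F(\{i\})=0.5$. Give pairs value $0.75$, except that $F(\{j,l\})=0.8$. Give larger sets value $1$.

Every marginal gain at one set size is at least every gain at the next size, so $F$ is submodular. No click occurs after position 3. Hence the vectors $(5\delta,4\delta,0,0,\dots)$ and $(5\delta,4\delta,4\delta,0,\dots)$ are indistinguishable.

The two utilities of any list sum to at most $8\delta$, while the optima sum to $8.1\delta-O(\delta^2)$. For every $\gamma>80/81$, a small $\delta$ therefore forces linear regret, even with $\bar\epsilon_K=0$ known. Note that $80/81<\gamma_K$ for $K\ge20$.

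## V. THEORETICAL ANALYSIS

### A. Efficacy Analysis

**Theorem 5.1:** Assume (A1)–(A3). With $C=\mathrm{poly}(K)\,q\log n/(\kappa\sqrt\alpha)$, the policy of Section III satisfies the following.

(a) In the order-only setting, $\mathcal G_\gamma(n)\le C\sqrt n$ for every $0<\gamma\le\gamma_K$.

(b) In the anchored setting, $\mathcal G_\gamma(n)\le C\min\{n^{2/3},\sqrt{n/(1-\gamma)}\}$ for every $1/2\le\gamma\le1$.

Together with Section IV, this gives the rates in Table I.

TABLE I: Minimax regret under (A1)–(A3), for fixed $K$, $q$, $\kappa$ and $\phi_{\max}\in[2/3,1)$.

| Setting | Range | Regret |
|---|---|---|
| Order-only, $K\ge3$ | $0.91\le\gamma\le\gamma_K$ | $\tilde\Theta(\sqrt n)$ |
| Order-only, $K\ge2$ | fixed $\gamma\in(\gamma_K,1]$ | $\Theta(n)$ |
| Anchored, $K\ge4$ | $0.91\le\gamma\le1$ | $\tilde\Theta(\min\{n^{2/3},\sqrt{n/(1-\gamma)}\})$ |

The proof uses three lemmas, which are proved afterwards. Write $\mathbb E_u$ for expectation over the list drawn at request $u$, given the past. For $k<K$, define
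$$W(S)=\max_{\omega\text{ plausible}}\|\phi^\omega(S)-\phi(S)\|_1,\qquad \psi_k(S)=\min\{\phi_k(S),\phi_{k+1}(S)\},\qquad \Delta_k=\bar\epsilon_k-\underline\epsilon_k .$$

**Lemma 5.2 (sorting):** For every $\omega\in\Omega$ and nonincreasing $\epsilon$, some list maximizing $\Phi(\phi^\omega(S),\epsilon)$ has nonincreasing attractions.

**Lemma 5.3 (hedging):** In the order-only setting, $\pi\ge1/6$ and
$$(1-\pi)\Phi(a,\epsilon^i)+\pi\Phi(b,\epsilon^i)\ge(1-1/N)V_i\qquad(i=0,1).$$
If the request is flat, then also $(K+1)b_K\ge\sum_kb_k$.

**Lemma 5.4 (estimation):** Suppose that $\theta_*=(\omega_*,\bar\epsilon)\in\Theta$. With probability at least $1-2/n$, we have $\theta_*\in\mathcal C_u$ for all $u$, and
$$\sum_u\mathbb E_uW^2\le H,\qquad \sum_u\Delta_k^2\,\mathbb E_u\psi_k^2\le H\quad(k<K),$$
where $H=\mathrm{poly}(K)\,q^2\log^2n/\alpha$.

*Proof of Theorem 5.1.* Moving $\theta_*$ to a nearby member of $\Theta$ changes each utility by at most $2/n^2$. By coupling, it changes the law of the history by at most $2/n$ in total variation. At a cost of $O(1)$, we may therefore assume that $\theta_*\in\Theta$ and work on the event of Lemma 5.4.

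Let $\gamma'=\gamma_K$ in part (a), and $\gamma'=1-\xi$ in part (b). In both cases, $1-\xi\ge\gamma'$. Terms involving $a$ or $A$ are absent in part (b).

*Step 1: the pessimistic model.* Fix a request and put $\Delta=\max_{k<K}\Delta_k$. Obtain $\epsilon'$ from $\underline\epsilon$ by setting its last entry to $\min\{\bar\epsilon_K,\underline\epsilon_{K-1}\}$. Then $0\le\bar\epsilon_k-\epsilon'_k\le\Delta$ for all $k\le K$. Moreover,
$$(1-\xi)\big[(1-\pi)\Phi(a,\epsilon')+\pi\Phi(b,\epsilon')\big]\ge\gamma'\max_S\Phi(\phi(S),\epsilon'). \tag{4}$$
In part (b), $\epsilon'=\underline\epsilon$, so (4) follows from optimism. In part (a), write $\epsilon'=(1-\lambda)\epsilon^0+\lambda\epsilon^1$. Since $\Phi$ is affine in the last termination probability, optimism bounds the maximum by $(1-\lambda)V_0+\lambda V_1$. Lemma 5.3 and (1) then give (4).

*Step 2: the true termination vector.* Let $v$ be the largest singleton value under any plausible parameter. Let $\sigma$ be the largest plausible $\sigma_1^\omega$, so that $\sigma\le v$.

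An optimistic value is at least $\underline\epsilon_1v$, and $\underline\epsilon_1>0$. Since $\Phi(z,\epsilon)\le\sum_k\epsilon_kz_k$, we obtain
$$\sum_{k<K}a_k\ge v,\qquad \sum_{k\le K}b_k\ge v. \tag{5}$$
For $z\in\{a,b\}$ and $k\ge2$, we have $z_k\le\sigma$. For $a_K$, this follows from (5) and $b_1\le v$. For the other entries, it follows from sortedness. Raising only the first termination probability gives
$$\Phi(z,\bar\epsilon)-\Phi(z,\epsilon')\ge\Delta_1z_1\prod_{k\ge2}(1-z_k)\ge\Delta_1(v-2K\sigma).$$
On the other hand, a sorted optimal list $S^*$ satisfies
$$f^*\le\Phi(\phi(S^*),\epsilon')+\Delta_1v+K\sigma\Delta .$$
The term $\Delta_1v$ enters our gain with weight $1-\xi$ and the benchmark with weight $\gamma'\le1-\xi$. Thus (4) yields
$$(1-\xi)\big[(1-\pi)\Phi(a,\bar\epsilon)+\pi\Phi(b,\bar\epsilon)\big]\ge\gamma'f^*-3K\sigma\Delta. \tag{6}$$

*Step 3: the true attractions.* We have $f(B)\ge\Phi(b,\bar\epsilon)-W(B)$. By submodularity and the choice of the last item of $A$,
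$$\phi_K^{\omega_B}(A)\ge\frac{\big(F^{\omega_B}(B)-F^{\omega_B}(A_{1:K-1})\big)_+}{K}\ge a_K-\frac{2W(A)}K .$$
Hence $\phi_K(A)\ge a_K-2W(A)$, and so $f(A)\ge\Phi(a,\bar\epsilon)-3W(A)$. Probes have nonnegative utility. With (6), this gives
$$\gamma'f^*-\mathbb E_uf(S)\le3K\sigma\Delta+3\,\mathbb E_uW. \tag{7}$$

*Step 4: summation.* Put $p_0=1/(60K^3)$ in part (a), and $p_0=\xi/K$ in part (b). For each $k<K$, the displayed list satisfies
$$\psi_k+W\ge\frac{\kappa\sigma}{K+1}$$
with probability at least $p_0$. On a flat request, $B$ has this property by Lemma 5.3 and (5). In all other cases, $Q_k$ has it by (A3). Therefore
$$\sigma^2\le\frac{2(K+1)^2}{p_0\kappa^2}\big(\mathbb E_u\psi_k^2+\mathbb E_uW^2\big).$$
Multiply by $\Delta_k^2\le1$ and sum over $k$ and $u$. Lemma 5.4 gives
$$\sum_u\sigma^2\Delta^2\le\frac{4K(K+1)^2H}{p_0\kappa^2}.$$
By Cauchy–Schwarz, the sum of (7) over requests is at most $\mathrm{poly}(K)\sqrt{nH/p_0}/\kappa$.

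This proves (a), because $\mathcal G_\gamma$ is nondecreasing in $\gamma$. For (b), note that $\sqrt{n/\xi}=\min\{n^{2/3},\sqrt{n/(1-\gamma)}\}$. If $\gamma'\ne\gamma$, then $\xi=n^{-1/3}$, and passing from $\gamma'$ to $\gamma$ adds only $O(n^{2/3})$. ∎

*Proof of Lemma 5.2.* Take an optimal list whose attraction vector $z$ is lexicographically largest. Suppose that $z_k<z_{k+1}$, and swap these two items. Their attractions keep the same sum, and all other attractions are unchanged. By submodularity, the new $k$-th attraction is at least the old $z_{k+1}$.

Thus $\epsilon_kz_k+\epsilon_{k+1}z_{k+1}$ does not decrease, and $z_kz_{k+1}$ does not increase. The new list is optimal and lexicographically larger, a contradiction. ∎

*Proof of Lemma 5.3.* Write $\epsilon=\epsilon^1$. We have $V_1=\sum_kc_k$, where $c_k=\epsilon_kb_k\prod_{j<k}(1-\epsilon_jb_j)$. These terms are nonincreasing, and $c_K=h$. Hence $V_1\ge Kh$. When $h>0$, we also have $c_k\ge hb_k/b_K$, which proves the claim about flat requests.

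Put
$$y=V_1-V_0=h-x,\qquad g=\Phi(a,\epsilon^1)-V_0\ge0,\qquad r=y-g .$$
The two required inequalities read $\pi x\le V_0/N$ and $(1-\pi)r\le V_1/N$. The first holds by the choice of $\pi$.

If $x>0$, then $V_0/x=1+(V_1-h)/x\ge K$, so $\pi\ge K/N\ge1/6$. The second inequality is immediate if $x=0$ or $r\le0$. It therefore suffices to prove, for $x,r>0$, that
$$\frac{V_0}x+\frac{V_1}r\ge N. \tag{8}$$

*Case 1: the request is not flat.* Then $V_1>(K+1)h$. Since $x+r\le h$, Cauchy–Schwarz gives
$$1+\frac{V_1-h}x+\frac{V_1}r\ge1+\big(\sqrt K+\sqrt{K+1}\big)^2\ge4K+\tfrac52 .$$

*Case 2: the request is flat.* Let $E=V_1-Kh\in[0,h]$. We show below that
$$y-Kg\le E/2. \tag{9}$$
Given (9), the quantity $r'=Kr/(K-1)$ satisfies $r'\le y+E/(2K-2)\le y+E/K$. Hence $x+r'\le V_1/K$. Using $V_1-h\ge\frac{K-1}KV_1$ and Cauchy–Schwarz,
$$\frac{V_0}x+\frac{V_1}r\ge1+V_1\Big(\frac{K-1}{Kx}+\frac{K}{(K-1)r'}\Big)\ge1+K\Big(\sqrt{\tfrac{K-1}K}+\sqrt{\tfrac K{K-1}}\Big)^2=\frac{K(4K-3)}{K-1}.$$
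This is (8).

It remains to prove (9). Put $e=\epsilon_K$, $t=b_K>0$ and $p=et$. Also define
$$\bar a=\frac{\sum_{k<K}a_k}{K-1},\qquad \Sigma=\sum_{k<K}(b_k-t),$$
$$G=\Phi(b,\epsilon^0),\qquad G_0=1-\prod_{k<K}(1-\epsilon_kt),\qquad X=G-G_0\ge0 .$$
The definitions give $h=p(1-G)$ and
$$y=p(1-V_0)-(1-p)x,\qquad Kg\ge(1-V_0)\,e\,\big(t+\Sigma-(K-1)(\bar a-t)\big). \tag{10}$$

We claim that
$$(1-V_0)\,e\,(K-1)(\bar a-t)\le(1-p)(V_0-G_0). \tag{11}$$
This is clear if $\bar a\le t$, since $V_0\ge G\ge G_0$. Suppose that $\bar a>t$. For $k<K$, both $a_k$ and $\epsilon_k/(1-\epsilon_k\bar a)$ are nonincreasing. Chebyshev's sum inequality gives
$$\prod_{k<K}\frac{1-\epsilon_ka_k}{1-\epsilon_k\bar a}\le\exp\Big(-\sum_{k<K}\frac{\epsilon_k(a_k-\bar a)}{1-\epsilon_k\bar a}\Big)\le1 .$$
Consequently,
$$\frac{1-G_0}{1-V_0}\ge\prod_{k<K}\Big(1+\frac{\epsilon_k(\bar a-t)}{1-\epsilon_k\bar a}\Big)\ge1+\frac{(K-1)e(\bar a-t)}{1-p},$$
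which is (11). Since $V_0-G_0=x+X$, (10) and (11) imply
$$y-Kg\le(1-p)X-(1-V_0)e\Sigma. \tag{12}$$

Now expand $G_0=\sum_{k<K}\epsilon_kt\prod_{j<k}(1-\epsilon_jt)$. Every term is at least $h$, and the first is $\epsilon_1t$. Thus
$$h\ge E=X+G_0-(K-1)h\ge X+(\epsilon_1t-h).$$
Both summands on the right are nonnegative, so $X\le E$ and $\epsilon_1t\le2h$. The Lipschitz property gives $X\le\epsilon_1\Sigma\le2h\Sigma/t$.

Finally, $(1-V_0)e\ge(1-V_1)e=(1-p)h/t$. The right side of (12) is therefore at most $(1-p)X/2\le E/2$. This proves (9). ∎

*Proof of Lemma 5.4.* For a request and a list, let $P_\theta$ be the click law under $\theta$. Put $d_\theta=\|\sqrt{P_\theta}-\sqrt{P_{\theta_*}}\|_2$. For each $\theta$, both
$$\frac{\mathcal L_u(\theta)}{\mathcal L_u(\theta_*)}\qquad\text{and}\qquad\sqrt{\frac{\mathcal L_u(\theta)}{\mathcal L_u(\theta_*)}}\,\exp\Big(\frac12\sum_{j<u}\mathbb E_jd_\theta^2\Big)$$
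are nonnegative supermartingales starting at one. For the second, use $\sum\sqrt{P_\theta P_{\theta_*}}=1-d_\theta^2/2$.

By Ville's inequality and a union bound, with probability at least $1-2/n$, none of them ever exceeds $e^\Lambda$. On this event, $\theta_*\in\mathcal C_u$ for all $u$, and
$$\sum_{j<u}\mathbb E_jd_\theta^2\le3\Lambda\qquad\text{for all }\theta\in\mathcal C_u. \tag{13}$$

The square roots of the two probabilities of any event differ by at most $d_\theta$. The event that no click precedes position $k$ has probability at least $\alpha$ in both models. After conditioning on it, square roots of probabilities differ by at most $2d_\theta/\sqrt\alpha$.

Under this conditioning and $\theta=(\omega,\epsilon)$, a click at $k$ has probability $\phi_k^\omega$. Clicks at both $k$ and $k+1$ have probability $\phi^\omega_k\phi^\omega_{k+1}(1-\epsilon_k)$. The triangle inequality and $|s-s'|\le2|\sqrt s-\sqrt{s'}|$ on $[0,1]$ give
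$$|\phi_k^\omega-\phi_k|\le\frac{4d_\theta}{\sqrt\alpha},\qquad \psi_k|\epsilon_k-\bar\epsilon_k|\le\sqrt{\phi_k\phi_{k+1}}\,|\epsilon_k-\bar\epsilon_k|\le\frac{12d_\theta}{\sqrt\alpha}. \tag{14}$$

Define
$$Y_u=\mathbb E_u\sum_k\eta_k\eta_k^\top,\qquad M_u=I+\sum_{j<u}Y_j,\qquad J_{u,k}=1+\sum_{j<u}\mathbb E_j\psi_k^2 .$$
By (13) and (14), for some $\Gamma=O(K\Lambda/\alpha)$, every plausible $\omega$ satisfies $\|\omega-\omega_*\|_{M_u}^2\le\Gamma$, and $\Delta_k^2J_{u,k}\le\Gamma$. In particular, $\mathbb E_uW^2\le K\Gamma t_u$, where $t_u=\mathrm{tr}(M_u^{-1}Y_u)\le K$.

We finish with the usual elliptical potential argument [16]. Since $\det M_{u+1}\ge(1+t_u)\det M_u$ and $t_u\le(K+1)\log(1+t_u)$,
$$\sum_ut_u\le(K+1)\,q\log(1+nK).$$
In one dimension, the same argument gives $\sum_u\mathbb E_u\psi_k^2/J_{u,k}\le2\log(1+n)$. Both bounds of the lemma follow. ∎

### B. Efficiency Analysis

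With $L$ candidates, the policy can be run by enumeration, using $\mathrm{poly}(K)\,|\Theta|L^K$ evaluations per request. It establishes a statistical limit and is not meant for deployment.

When the termination probabilities are equal and tend to zero, choosing a list contains maximum coverage. Approximating that problem within any fixed factor above $1-1/e$ is NP-hard [17]. The lower bounds of Section IV are independent of this hardness, and Theorem 4.2 uses only three non-filler items.

## VI. CONCLUSIONS

Diversity makes the values of the termination probabilities matter. Under (A1)–(A3) and with unrestricted computation, an $\tilde O(\sqrt n)$ guarantee of the kind given for RAPID extends to the factor $(2K-1)^2/(K(4K-3))$ and no further. Revealing the last termination probability removes this limit. For $K\ge4$, competing with the full optimum then costs $\tilde\Theta(n^{2/3})$. We have not determined the best factor when termination probabilities vary between requests, or the best dependence of the regret on $K$, $\kappa$ and $\alpha$.
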